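# Additive Models with Squared Semi-norm Penalties: Critical Dimension and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to fit a high-dimensional additive model is to add a group lasso penalty to the smoothing spline criterion. Haris, Simon and Shojaie observed that this estimator does not select variables, because its roughness penalty is squared. We ask how many irrelevant covariates it can nevertheless tolerate. For a squared Sobolev, Hölder or total variation semi-norm of order $m$, independent uniform covariates, and any fixed sparse signal outside the null space of the penalty, it can be tuned to be consistent if and only if $p=o(n^{2m})$. Sufficiency holds for arbitrary designs and generalized linear losses, and the threshold extends to every power of the semi-norm above one. For smoothing splines we also find the exact worst-case rate over all tuning parameters. For cubic splines it is $\max\{n^{-4/5}p^{1/10},\,n^{-8/9}p^{2/9}\}$.

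## 1 Introduction

In this paper, we study additive regression with many covariates, few of which matter. The data are responses $y_i\in\mathbb R$ and covariates $x_i\in\mathbb R^p$, for $i=1,\dots,n$. We consider the estimators

$$
\hat\beta,\hat f_1,\dots,\hat f_p\gets\operatorname*{argmin}_{\beta,\ f_1,\dots,f_p\in\mathcal F}\ -\frac1n\sum_{i=1}^n\ell\Big(y_i,\beta+\sum_{j=1}^pf_j(x_{ij})\Big)+\lambda\sum_{j=1}^p\|f_j\|_n+\frac{\mu}{\tau}\sum_{j=1}^pP(f_j)^\tau. \tag{1}
$$

Here $-\ell$ is a loss, $\|\cdot\|_n$ is the empirical norm, $P$ is a semi-norm measuring roughness on a linear space $\mathcal F$, and $\lambda,\mu\ge0$ are tuning parameters.

The case $\tau=1$ is the generalized sparse additive model (GSAM) of Haris, Simon and Shojaie (2019). With $s$ signal variables of smoothness $m$, and under a compatibility condition, it attains the minimax rate $s(n^{-2m/(2m+1)}+\log p/n)$. The case $\tau=2$ is the more familiar one, since $\int (f'')^2$ is the classical spline penalty. For this case Haris et al. made a surprising observation: whether a component vanishes does not depend on its covariate, so the fit contains all the variables or none.

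This leaves open whether the estimator can *predict* in high dimensions. Its fit is a sum of $p$ nonzero functions, and one might expect it to break down when $p$ reaches $n$. We show that it lasts much longer. For a penalty of order $m$, the critical dimension is

$$
p\asymp n^{m\tau/(\tau-1)},
$$

which is $n^4$ for cubic smoothing splines. Below this dimension the estimator is consistent on every design. At or above it, with independent covariates, it fails for every fixed signal outside the null space of $P$. This failure persists even if the tuning parameters are chosen with knowledge of both the data and the truth.

Our second contribution is the exact rate for smoothing splines throughout the consistent range. It exceeds the minimax rate by a small power of $p$ and has an elbow at $p=n^{4m/(4m+3)}$. As a byproduct, the coupling $\mu=\lambda^2$ of Haris et al. remains optimal after squaring, and thresholding the dense fit recovers the signal variables.

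Section 2 describes the setting and related work. Section 3 gives the theoretical results, and Section 4 concludes. All proofs are in the appendices.

## 2 Framework for Powers of Semi-norms

Throughout, $\tau>1$ and $q=\tau/(\tau-1)$. We identify a function with its vector of values at the data when taking the inner product $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$. We write $u^c=u-\bar u$ for empirical centering, $\hat f=\hat\beta+\sum_j\hat f_j$ for the fit, and $\hat r=y-\hat f$ for the residual.

### 2.1 Structural Penalties

A *standard penalty of order* $m\ge1$ is one of the following semi-norms on functions on $[0,1]$:

1. Sobolev, $P(g)=\{\int_0^1(g^{(m)})^2\}^{1/2}$;
2. total variation, $P(g)=TV(g^{(m-1)})$;
3. Hölder, $P(g)=\|g^{(m)}\|_\infty$.

We then take $\mathcal F=\{g:P(g)<\infty\}$. Each of these penalties vanishes exactly on the polynomials of degree less than $m$. By Taylor's theorem, every $g$ is within $P(g)$ of such a polynomial in the uniform norm.

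Our sharp results concern the following setting.

**Definition 1 (Uniform Design Model).** The $x_{ij}$ are independent and uniform on $[0,1]$, and $y_i=f^0(x_i)+\varepsilon_i$ with independent $N(0,1)$ errors that are independent of the design. The signal is $f^0=\sum_{j\in S}f_j^0$, where $s=|S|$ is fixed and $\|f^0_j\|_\infty+P(f^0_j)$ is bounded. The penalty is standard, the loss is $-\ell(y,t)=(y-t)^2/2$, and $p=p_n\le e^n$.

In this model minimizers of (1) exist and the fitted vector is unique. Centering the components does not increase the criterion, so we take them to be centered, with $\hat\beta=\bar y$.

### 2.2 Consequences of Raising the Semi-norm to a Power

The first lemma follows from the argument of Haris et al. (2019, Lemma 1). It says that every useful fit is fully dense.

**Lemma 1.** *In the uniform design model, let $f^0$ be fixed and nonconstant. If the tuning parameters are chosen so that $\|\hat f-f^0\|_n\to0$ in probability, then with probability tending to one all $p$ components are nonzero.*

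There is a second consequence. Splitting a vector equally among $p$ covariates leaves the sparsity penalty unchanged, but multiplies the structural penalty by about $p^{1-\tau}$. Approximately interpolating the data requires roughness of order $n^m$. Interpolation therefore becomes free once $p^{\tau-1}\gg n^{m\tau}$.

**Lemma 2.** *In the uniform design model, if $\mu\, n^{m\tau}=o(p^{\tau-1})$, then*

$$
\big\|\hat f-\bar y-(1-\lambda/\|y^c\|_n)_+\,y^c\big\|_n\to0\quad\text{in probability.}
$$

Thus for bounded $\mu$ and $p\gg n^{mq}$, the estimator ignores the covariates and merely shrinks the response. Theorem 2 below shows that increasing $\mu$ cannot restore consistency.

### 2.3 Relationship to Existing Methods

Meier, van de Geer and Bühlmann (2009, Remark 1) list the penalty in (1) with $\tau=2$. They note its computational convenience, but set it aside because it "appears to have theoretical drawbacks", and give no rate.

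The bounds of Koltchinskii and Yuan (2010), Raskutti, Wainwright and Yu (2012), Tan and Zhang (2019) and Haris et al. (2019) concern $\tau=1$. The elastic net of Suzuki and Sugiyama (2013) contains a squared term, but keeps the first power as well. In all these analyses, the penalty dominates the noise separately on each irrelevant covariate. For $\tau>1$ this is impossible unless $\lambda$ is as large as the noise level.

Without the empirical norm, (1) is a form of non-sparse multiple kernel learning. The bounds of Cortes, Mohri and Rostamizadeh (2010), Kloft and Blanchard (2012) and Suzuki (2011) give, for $\tau=2$, the rates $(p/n)^{1/2}$ and $(p/n)^{2m/(2m+1)}$. Both require $p=o(n)$. Our results show that adding the empirical norm extends the range to $p=o(n^{2m})$, even though it sets no component to zero.

Our lower bounds balance fitted noise against shrinkage bias, in the spirit of Bellec (2018). The additional difficulty here is to show that a very large number of irrelevant components cannot reproduce the signal between them.

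## 3 Theoretical Results

We first give a slow rate that needs no assumption on the design. We then show that its range of consistency is exact, and finally determine the fast rate for smoothing splines.

### 3.1 Definitions and Notation

For a fixed design, the excess risk relative to a target $f^0$ is

$$
\mathcal E(f)=n^{-1}\sum_{i=1}^n\mathbb E\{\ell(y_i,f^0(x_i))-\ell(y_i,f(x_i))\}.
$$

For least squares it equals $\|f-f^0\|_n^2/2$. Let $N(\delta,\cdot,\|\cdot\|_n)$ denote the covering number. We use the entropy condition of Haris et al., restricted to small scales.

**Definition 2 (Polynomial Entropy).** The penalty has entropy exponent $\alpha\in(0,2)$ if, on every covariate and for all $\delta,\gamma\in(0,1]$,

$$
\log N\big(\delta,\{g\in\mathcal F:\|g\|_n+\gamma P(g)\le1\},\|\cdot\|_n\big)\le A(\delta\gamma)^{-\alpha}.
$$

Standard penalties of order $m$ have exponent $1/m$ on every design in $[0,1]^p$; see Appendix B.

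### 3.2 Main Results

**Theorem 1 (Slow Rates).** *Fix any design, and let $P$ have entropy exponent $\alpha$. Suppose that $-\ell(y,t)=ayt+b(t)$, up to a function of $y$, and that the $y_i-\mathbb Ey_i$ are independent and uniformly sub-Gaussian. Restrict the intercept to $[-R,R]$ and take*

$$
\mu=\lambda\ge\kappa\sqrt{p^{\alpha/q}/n}
$$

*for a sufficiently large constant $\kappa$. Then, with probability at least $1-C\exp(-cn\lambda^2)$, every $f^*=\beta^*+\sum_jf_j^*$ with $|\beta^*|\le R$ and $f_j^*\in\mathcal F$ satisfies*

$$
\mathcal E(\hat f)\le\mathcal E(f^*)+2\lambda\Big[1+R+\sum_{j=1}^p\{\|f_j^*\|_n+P(f_j^*)^\tau\}\Big].
$$

*The constants depend only on $a,A,\alpha,\tau$ and the sub-Gaussian constants.*

This has the form of the lasso slow rate, with $\log p$ replaced by $p^{\alpha/q}$. The next theorem shows that this power of $p$ cannot be lowered.

**Theorem 2 (Critical Dimension).** *Consider the uniform design model with a standard penalty of order $m$. Fix $f^0$, and suppose that one of its components is not almost everywhere equal to a polynomial of degree less than $m$.*

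*(a) If $p=o(n^{mq})$, there are deterministic $\lambda,\mu$ for which $\|\hat f-f^0\|_n\to0$ in probability.*

*(b) If $\liminf p/n^{mq}>0$, there is $\delta>0$ such that*

$$
\Pr\Big(\inf_{\lambda,\mu\ge0}\|\hat f-f^0\|_n\ge\delta\Big)\to1 .
$$

Part (b) also applies along subsequences, so the condition in (a) is necessary and sufficient. Because the infimum is inside the probability, it covers cross-validation and every other tuning rule.

We now turn to the fast rate. Define

$$
r_n=\max\Big\{n^{-\frac{2m}{2m+1}}\,p^{\frac1{4m+2}},\ \Big(\frac{p}{n^{2m}}\Big)^{\frac{2}{4m+1}}\Big\}. \tag{2}
$$

**Theorem 3 (Exact Rate for Smoothing Splines).** *Consider the uniform design model with the Sobolev penalty of order $m$ and $\tau=2$. Let $p\to\infty$ with $p=o(n^{2m})$, and consider signals with $\|f_j^0\|_\infty\le1$ and $P(f_j^0)\le1$.*

*(a) There is a constant $\kappa$ such that, if $\kappa\sqrt{r_n}\le\lambda\le1$ and $\mu=\lambda^2$, then $\|\hat f-f^0\|_n^2=O_P(\lambda^2)$ uniformly over these signals. In particular, the rate $r_n$ is attained.*

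*(b) There is a sequence of such signals, with $s=1$, for which the following holds. For every $\zeta>0$ there is $c>0$ with*

$$
\liminf_{n\to\infty}\Pr\Big(\inf_{\lambda,\mu\ge0}\|\hat f-f^0\|_n^2\ge c\,r_n\Big)\ge1-\zeta .
$$

The two terms in (2) have a simple interpretation. With $\mu=\lambda^2$, each irrelevant component has norm about $t=(n\lambda^2)^{-2m}/\lambda$. These components are nearly orthogonal, which contributes $pt^2$ to the error. Each also has correlation about $\lambda$ with the noise vector, and those parts add coherently, which contributes $(pt\lambda)^2$. Balancing the two contributions against the shrinkage bias $\lambda^2$ gives (2).

Although the irrelevant components never vanish, they are small enough to identify.

**Corollary 1.** *In the setting of Theorem 3, let $f^0$ be fixed, with $f_j^0$ nonconstant for every $j\in S$. Take $\mu=\lambda^2$, where $\lambda\to0$ and $\lambda^2/r_n\to\infty$. Then $\{j:\|\hat f_j\|_n>\lambda\}=S$ with probability tending to one.*

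### 3.3 Special Cases

For cubic smoothing splines, $m=\tau=2$. The exact rate is $n^{-4/5}p^{1/10}$ up to $p=n^{8/11}$, and $(p/n^4)^{2/9}$ afterwards.

| $p$ | $n^{1/2}$ | $n$ | $n^2$ | $n^3$ | $n^4$ |
|---|---|---|---|---|---|
| Squared semi-norm | $n^{-3/4}$ | $n^{-2/3}$ | $n^{-4/9}$ | $n^{-2/9}$ | inconsistent |
| Minimax rate | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |

For the squared penalty $TV(g^{(k)})^2$, which corresponds to trend filtering of order $k$, the critical dimension is $n^{2k+2}$. For general powers, the exponent $mq$ always exceeds $m$. It diverges as $\tau\downarrow1$, in agreement with the logarithmic dependence on $p$ of GSAM.

## 4 Conclusion

Squaring the structural penalty destroys exact sparsity, but it preserves consistency far beyond $p=n$. We located the dimension at which consistency ends, for all three standard smoothness penalties and all powers above one. For smoothing splines we also determined the exact rate below that dimension.

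Our results concern error at the design points, and the sharp statements assume independent covariates and a fixed number of signal variables. We have not determined the exact rate for growing $s$ or for prediction at new points.

## A Proofs of Results in Section 2.2

From here on we drop the subscript $n$ from empirical norms and inner products, and write $\|\cdot\|_2$ for the $L^2$ norm under the uniform distribution. Constants $c,C$ never depend on $n,p,\lambda,\mu$. The abbreviation w.h.p. means with probability tending to one. Results (E1)–(E5) are stated in Appendix E.

Put $e=\hat f-f^0$, so that $\hat r=\varepsilon-e$, and put $\delta_0=n^{-1/2}\log n$. For a function $g$ of covariate $j$, define

$$
H_j(g)=\lambda\|g\|+\frac\mu\tau P(g)^\tau,\qquad H_j^*(v)=\sup_g\{\langle v,g\rangle-H_j(g)\}\in[0,\infty].
$$

We repeatedly use Young's identity, $\sup_{b\ge0}(ab-\mu b^\tau/\tau)=\mu^{1-q}a^q/q$ for $a>0$.

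**Lemma A.1 (Basic Identity).** *In the uniform design model, centered components solve (1) if and only if each $\hat f_j$ attains the supremum defining $H_j^*(\hat r)$. The map $y\mapsto\hat r$ is 1-Lipschitz, and*

$$
\langle\hat r,\hat f\rangle=\sum_j\{H_j(\hat f_j)+H_j^*(\hat r)\}. \tag{A.1}
$$

*Moreover, w.h.p., for all $\lambda,\mu$ and $\delta\in[\delta_0,1]$, the bound $\|e\|\le\delta$ implies*

$$
\sum_j\{H_j(\hat f_j)+H_j^*(\hat r)\}\le C\delta,\qquad \lambda\{\|(f^0)^c\|-\delta\}\le C\delta. \tag{A.2}
$$

*Proof.* The first claim is the sub-gradient condition. Summing it over $j$ gives (A.1), because $\hat r$ is centered. For two responses $y,y'$ it gives $\langle\hat r-\hat r',\hat f-\hat f'\rangle\ge0$, and hence $\|\hat r-\hat r'\|\le\|y-y'\|$.

W.h.p. $\|\varepsilon\|\le2$ and $|\langle\varepsilon,f^0\rangle|\le\delta_0$. Then $\langle\hat r,\hat f\rangle=\langle\varepsilon-e,f^0+e\rangle\le C\delta$. Finally, $\sum_j\|\hat f_j\|\ge\|\hat f^c\|\ge\|(f^0)^c\|-\delta$. ∎

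*Proof of Lemma 1.* If $\hat f_j$ vanishes at the data, then $H_j^*(\hat r)=0$. Let $g$ be a smooth interpolant of $\hat r$ on covariate $j$. Then $t\|\hat r\|^2\le\lambda t\|\hat r\|+\mu t^\tau P(g)^\tau/\tau$ for all $t>0$. Letting $t\downarrow0$ gives $\|\hat r\|\le\lambda$. But consistency implies $\|\hat r\|\to1$ and, by (A.2), $\lambda\to0$. ∎

*Proof of Lemma 2.* The vector $z=(1-\lambda/\|y^c\|)_+y^c$ minimizes $M(u)=\frac12\|y^c-u\|^2+\lambda\|u\|$. By the triangle inequality and strong convexity, the minimum of (1) is at least $M(z)+\frac12\|\hat f^c-z\|^2$.

Fix $a\in(0,1)$. Keep observation $i$ for covariate $j$ if $|y_i^c|\le1/a$ and no other value of that covariate lies within $a/n$ of $x_{ij}$. An observation is dropped with probability at most $Ca$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)$, with $\varphi(0)=1$, and set

$$
u_j(x)=\sum_{i\text{ kept}}z_i\,\varphi\{n(x-x_{ij})/a\}.
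$$

Then $u_j$ equals $z_i$ at kept observations and zero at the others. Hence $\|u_j\|\le\|z\|$ and, by Cauchy–Schwarz, $\mathbb E\|u_j-z\|^2\le C\sqrt a$. The bumps have disjoint supports, so $P(u_j)\le C_an^m$.

The criterion at $\beta=\bar y$ and $f_j=u_j/p$ therefore exceeds $M(z)$, in expectation, by at most $Ca^{1/4}+\mu p^{1-\tau}(C_an^m)^\tau$. Let $n\to\infty$ and then $a\to0$. ∎

## B Empirical Process Bounds

We first verify Definition 2 for standard penalties. If $\|g\|+\gamma P(g)\le1$, write $g=Q+g_0$ with $Q$ its Taylor polynomial. Then $\|Q\|\le2/\gamma$, while $\|g_0\|_\infty$ and $TV(g_0^{(m-1)})$ are at most $1/\gamma$. By (E2), the entropy is at most

$$
m\log\{1+C/(\delta\gamma)\}+C(\delta\gamma)^{-1/m}\le A(\delta\gamma)^{-1/m}.
$$

**Lemma B.1.** *Fix a covariate on which $P$ has entropy exponent $\alpha$. Let $v$ be a random vector with $\mathbb E\exp(\sum_ia_iv_i)\le\exp(B^2\sum_ia_i^2)$ for all $a\in\mathbb R^n$. For $\gamma\in(0,1]$ and $u>0$, with probability at least $1-2e^{-u^2}$,*

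$$
|\langle v,g\rangle|\le CB\,\frac{\gamma^{-\alpha/2}+u}{\sqrt n}\,\{\|g\|+\gamma P(g)\}\quad\text{for all }g.
$$

*For a standard penalty, the same holds if $v$ is a fixed centered vector with $\max_i|v_i|\le B$ and the covariate values are independent and uniform.*

*Proof.* Apply (E1) on $\{g:\|g\|+\gamma P(g)\le1\}$ and use homogeneity.

For the second claim, condition on the ordered covariate values. This replaces $v$ by $(v_{\pi(k)})_k$ for a uniform permutation $\pi$. By (E3) and Hoeffding's lemma,

$$
\mathbb E\exp\Big(\sum_ka_kv_{\pi(k)}\Big)\le\prod_k\Big(n^{-1}\sum_ie^{2a_kv_i}\Big)^{1/2}\le\exp\Big(B^2\sum_ka_k^2\Big).\qquad∎
$$

For $D$ a power of two, cut $[0,1]$ at the points $k/D$ and at the order statistics of covariate $j$ with ranks $\lceil kn/D\rceil$. This gives at most $2D$ intervals, closed on the right. Each has length at most $1/D$ and contains at most $\lceil n/D\rceil$ observations.

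Let $V_{j,D}\subset\mathbb R^n$ consist of the piecewise polynomials of degree less than $m$ on these intervals, and let $\Pi_{j,D}$ be the orthogonal projection onto it. These spaces are nested, contain the constants, have dimension at most $2mD$, and equal $\mathbb R^n$ when $D\ge n$.

**Lemma B.2.** *In the uniform design model with the Sobolev penalty, for all $g$ and $v$,*

$$
\|g-\Pi_{j,D}g\|\le2D^{-m}P(g), \tag{B.1}
$$

$$
|\langle v,g-\Pi_{j,D}g\rangle|\le2P(g)\sum_{l\ge0}(2^lD)^{-m}\|\Pi_{j,2^{l+1}D}\,v\|. \tag{B.2}
$$

*For every fixed centered $v$,*

$$
\mathbb E\sup\{\langle v,g\rangle:\|g\|+D^{-m}P(g)\le1\}\le C\|v\|\sqrt{D/n}. \tag{B.3}
$$

*Finally, w.h.p., all centered functions $h_j$, $j\in S$, satisfy*

$$
\sum_{j\in S}\|h_j\|\le C\Big\|\sum_{j\in S}h_j\Big\|+Cn^{-\frac m{2m+1}}\sum_{j\in S}P(h_j),\qquad\|h_j\|_\infty\le C\{\|h_j\|+P(h_j)\}. \tag{B.4}
$$

*Proof.* On an interval $T$ of the partition, the squared Taylor remainder is at most $D^{1-2m}\int_T(g^{(m)})^2$. For $D<n$ the interval has empirical mass at most $2/D$. Summing over intervals gives (B.1), and telescoping the nested projections gives (B.2).

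The matrix $\mathbb E\Pi_{j,D}$ commutes with all permutations. On centered vectors it is therefore a multiple of the identity, with factor at most $2mD/(n-1)$. Thus $\mathbb E\|\Pi_{j,D}v\|^2\le C\|v\|^2D/n$. Together with (B.2) this gives (B.3).

Take $D_0\asymp n^{1/(2m+1)}$, and let $\Pi_j^0$ project onto the centered part of $V_{j,D_0}$. For $j\ne k$, independence gives $\mathbb E\operatorname{tr}(\Pi_j^0\Pi_k^0)\le CD_0^2/n\to0$. The $s$ subspaces are thus asymptotically orthogonal, and (B.1) gives the first part of (B.4). The second part follows from Taylor's theorem, since the empirical and uniform norms are w.h.p. equivalent on polynomials of degree less than $m$. ∎

## C Proofs of the Upper Bounds in Section 3.2

*Proof of Theorem 1.* Put $\varepsilon=y-\mathbb Ey$. Apply Lemma B.1 to each covariate, with $\gamma=p^{-1/q}$ and $u=c\sqrt n\lambda$. Since $\log p\le Cp^{\alpha/q}$, a union bound shows that with the stated probability $|a\bar\varepsilon|\le\lambda$ and, for all $j$ and $g$,

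$$
|a\langle\varepsilon,g\rangle|\le\lambda\|g\|+\lambda\gamma P(g)\le H_j(g)+\lambda/p.
$$

The last step is Young's inequality. Hence every admissible additive $f$ satisfies $|a\langle\varepsilon,f\rangle|\le\sum_jH_j(f_j)+\lambda(1+R)$. Apply this to both $\hat f$ and $f^*$ in the basic inequality

$$
\mathcal E(\hat f)+a\langle\varepsilon,\hat f\rangle+\sum_jH_j(\hat f_j)\le\mathcal E(f^*)+a\langle\varepsilon,f^*\rangle+\sum_jH_j(f_j^*).\qquad∎
$$

*Proof of Theorem 2(a).* Choose $\mu=\lambda\to0$ with $n\lambda^2/p^{1/(mq)}\to\infty$. Apply Theorem 1 conditionally on the design, with $f^*=f^0$. For a large constant $R$ the restriction on $\hat\beta=\bar y$ is w.h.p. inactive. ∎

For both parts of Theorem 3, put $\rho=\sqrt{r_n}$ and $\theta=\min(1,\sqrt p\,\rho)$. Let $D$ be the power of two in $[n\rho^2,2n\rho^2)$. Definition (2) is equivalent to $p(n\rho^2)^{-2m}=\rho\theta$. Thus $\rho\to0$ and, for large $n$,

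$$
c\rho\theta\le pD^{-2m}\le\rho\theta,\qquad n^{\frac1{2m+1}}\le D\le n,\qquad D^{-m}\le n^{-\frac m{2m+1}}\le\rho\le\theta. \tag{C.1}
$$

Write $I(g)=\|g\|+D^{-m}P(g)$. With $\gamma=D^{-m}$ and $u=\sqrt D$, Lemma B.1 gives

$$
|\langle v,g\rangle|\le CB\rho\,I(g). \tag{C.2}
$$

The failure probability is $2e^{-D}=o(1/p)$ per covariate.

*Proof of Theorem 3(a).* We start from the fit on the signal variables, as in the primal–dual witness method of Wainwright (2009), and then measure the effect of the remaining covariates.

**Step 1: The signal variables.** Let $\tilde f$ solve (1) using only the covariates in $S$. Put $h_j=\tilde f_j-(f_j^0)^c$ and $h=\sum_{j\in S}h_j$. Comparison with the centered true components, followed by (C.2) for $v=\varepsilon^c$ and by (B.4), gives w.h.p.

$$
\begin{aligned}
\frac12\|h\|^2+\frac{\lambda^2}2\sum_{j\in S}P(\tilde f_j)^2&\le\langle\varepsilon^c,h\rangle+\lambda\sum_{j\in S}\|h_j\|+\frac{s\lambda^2}2\\
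&\le C\lambda\|h\|+C\lambda^2\sum_{j\in S}\{P(\tilde f_j)+1\}.
\end{aligned}
$$

Hence $\|h\|\le C\lambda$ and $P(h_j)\le C$. By (B.4), $\|h\|_\infty\le C$. These constants do not depend on $\kappa\ge1$. The residual of this fit is $\tilde r=\varepsilon^c-h$.

**Step 2: One irrelevant covariate.** For $j\notin S$, let $\mathcal A_j$ be the event that $|\langle\tilde r,g\rangle|\le\lambda I(g)/2$ for every function $g$ of covariate $j$. The vector $h$ is centered and independent of that covariate. Applying (C.2) to $\varepsilon^c$ and to $h$ shows that, for large $\kappa$, the events $\mathcal A_j$ hold simultaneously w.h.p.

Suppose more generally that $\langle v,g\rangle\le3\lambda I(g)/4$ for all $g$. Then the supremum defining $H_j^*(v)$ is attained. Its value is nonnegative, so any maximizer satisfies

$$
\tfrac14\lambda\|g\|+\tfrac12\lambda^2P(g)^2\le\tfrac34\lambda D^{-m}P(g).
$$

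It follows that

$$
I(g)\le6t,\qquad\text{where } t=D^{-2m}/\lambda\le\theta/p. \tag{C.3}
$$

On $\mathcal A_j$, let $g_j$ be a maximizer for $v=\tilde r$, chosen by the same measurable rule for every $j$. Otherwise put $g_j=0$. Each $g_j$ is centered, because $\tilde r$ is centered and $\lambda>0$.

**Step 3: Their sum.** Condition on $\varepsilon$ and on the covariates in $S$. The $g_j$ are then independent and identically distributed vectors, with a centered mean $b$. By (B.3) and (C.3), $\|b\|^2=\mathbb E\langle b,g_j\rangle\le Ct\rho\|b\|$. Therefore

$$
\mathbb E\Big\|\sum_{j\notin S}g_j\Big\|^2\le Cpt^2+Cp^2t^2\rho^2\le C(\theta^2/p+\theta^2\rho^2)\le C\rho^2.
$$

When all the $\mathcal A_j$ hold, Lemma A.1 shows that the $\tilde f_j$ and $g_j$ together solve (1) for the response $y+\sum_{j\notin S}g_j$, with residual $\tilde r$. The residual map is 1-Lipschitz, so

$$
\|\hat f-\tilde f\|=\|\hat r-\tilde r\|=O_P(\rho). \tag{C.4}
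$$

Since $\tilde f-f^0=h+\bar\varepsilon$, the result follows. ∎

*Proof of Corollary 1.* By (C.4), $\|\hat r-\tilde r\|\le\lambda/4$ w.h.p. Thus (C.3) applies with $v=\hat r$, and $\max_{j\notin S}\|\hat f_j\|\le6\theta/p\le6\rho<\lambda$.

Now let $j\in S$ and $v=(f_j^0)^c$. By (C.2) and Young's inequality, w.h.p. for all $k\ne j$,

$$
|\langle v,\hat f_k\rangle|\le\lambda I(\hat f_k)\le H_k(\hat f_k)+D^{-2m}/2.
$$

By (A.2) and (C.1), these bounds sum to $O_P(\lambda)$. Hence $\langle v,\hat f_j\rangle=\langle v,f^0\rangle+O_P(\lambda)$, which converges to $\operatorname{Var}f_j^0(x_{1j})>0$. So $\|\hat f_j\|>\lambda$ w.h.p. ∎

## D Proofs of the Lower Bounds in Section 3.2

We need two facts about the irrelevant covariates. They fit the noise unless the penalty is large, and they cannot take over the role of the signal variables. Fix a smooth function $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $\|\psi\|_\infty=1$.

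**Lemma D.1.** *Let $p\ge2s$, and let $d\le n$ be integers with $d\to\infty$. Put $\omega=\sqrt{d/n}$. For each $\zeta>0$ there is $c>0$ such that the following holds for large $n$, with probability at least $1-\zeta$. For all $\lambda,\mu$ with $\lambda\le c\omega$ and $\|e\|\le c\min(1,\sqrt p\,\omega)$, we have $\mu>0$ and*

$$
\sum_{j\notin S}H_j^*(\hat r)\ge c\,p\,\mu^{1-q}(\omega d^{-m})^q .
$$

*If $d=n$, this holds w.h.p. for a single constant $c$.*

*Proof.* For $0\le k<d$ let $\psi_{jk}=\psi(dx_j-k)$, and define

$$
u_j=\sum_k\operatorname{sign}(\langle\varepsilon,\psi_{jk}\rangle)\,\psi_{jk},\qquad U=\frac1{p-s}\sum_{j\notin S}u_j.
$$

Then $\|u_j\|\le1$ and $P(u_j)\le Cd^m$.

We have $\mathbb E\|\psi_{jk}\|^2=\|\psi\|_2^2/d$ and, since $d\le n$, $\mathbb E\|\psi_{jk}\|^4\le2/d^2$. Hölder's inequality gives $\mathbb E\|\psi_{jk}\|\ge cd^{-1/2}$, so $\mathbb E\langle\varepsilon,U\rangle\ge c\omega$. Resampling observation $i$ changes $\langle\varepsilon,U\rangle$ by at most $(|\varepsilon_i|+|\varepsilon_i'|)/n$. By the Efron–Stein inequality, its variance is at most $C/n=o(\omega^2)$. Thus $\langle\varepsilon,U\rangle\ge c\omega$ w.h.p.

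Given $\varepsilon$, the $u_j$ are independent with a common mean $b$. Since $\int\psi=0$,

$$
\|b\|^2\le\sum_k\mathbb E\big(|\langle b,\psi_{jk}\rangle|\,\big|\,\varepsilon\big)\le d\,\|b\|(nd)^{-1/2}=\omega\|b\|.
$$

Hence $\mathbb E\|U\|^2\le2/p+\omega^2$. By Markov's inequality, $\|U\|\le C\max(p^{-1/2},\omega)$ with probability at least $1-\zeta/2$. If $d=n$, use $\|U\|\le1$ instead.

On these events, the hypotheses with $c$ small give $\langle\hat r,U\rangle-\lambda\ge c'\omega$. Testing each $H_j^*(\hat r)$ with $g=au_j$ yields

$$
\sum_{j\notin S}H_j^*(\hat r)\ge(p-s)\sup_{a\ge0}\Big\{c'a\omega-\frac\mu\tau(Cad^m)^\tau\Big\}.
$$

The left side is finite by (A.1), so $\mu>0$. Young's identity finishes the proof. ∎

**Lemma D.2.** *Let $\Phi$ be a deterministic family of at most $n$ uniformly bounded functions of the covariates in $S$. Put $w=\sum_{j\in S}\hat f_j-(f^0)^c$. W.h.p., for all $\lambda\ge0$, $\mu\ge1/n$ and $\delta\in[\delta_0,1]$, the bound $\|e\|\le\delta$ implies*

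$$
\max_{\phi\in\Phi}|\langle\phi,w\rangle|\le C\delta(1+\|w\|).
$$

*Proof.* Since $w$ is centered, we may assume that each $\phi$ has population mean zero and $|\phi|\le1$. We also add $-\phi$ to the family. Condition on the covariates outside $S$, and define

$$
G_{\lambda,\mu}(v)=\sup\Big\{\sum_{j\notin S}\big[\langle v,g_j\rangle-H_j(g_j)\big]:\Big\|\sum_{j\notin S}g_j\Big\|\le1\Big\}.
$$

This function is convex and 1-Lipschitz in $v$, with $0\le G_{\lambda,\mu}(v)\le\|v\|$. It is non-increasing in $\lambda$ and $\mu$, and $G_{\lambda/2,\mu/2}(v/2)=G_{\lambda,\mu}(v)/2$.

**Step 1: Comparison with the noise.** A mean-zero variable in $[-1,1]$ is a conditional expectation of a random sign. A random sign is in turn a conditional expectation of $\sqrt{\pi/2}$ times a standard normal variable. The entries of $\phi$ are independent, so Jensen's inequality gives $\mathbb EG_{\lambda,\mu}(\phi/2)\le\mathbb EG_{\lambda,\mu}(\varepsilon)$. By (E4), each of these two variables is within $\delta_0$ of its mean, except with probability $Ce^{-c\log^2n}$.

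Put $\bar\mu=(np)^{\tau-1}$. Since $p\le e^n$, there are $O(n)$ powers of two $\nu$ in $[1/n,2\bar\mu]$. For each $\nu$, the two means are monotone functions of $\lambda$ with values in $[0,1]$. As in the Glivenko–Cantelli theorem, $O(n)$ values of $\lambda$ and the one-sided limits at those values bracket each family to within $1/n$ in mean. The limits are again convex and 1-Lipschitz. A union bound now gives, w.h.p.,

$$
G_{\lambda,\nu}(\phi/2)\le G_{\lambda,\nu}(\varepsilon)+C\delta_0\quad\text{for all }\lambda,\ \nu\text{ and }\phi. \tag{D.1}
$$

**Step 2: The noise is poorly fitted.** Let $\mu'=\min(\mu,\bar\mu)$. We claim that $G_{\lambda,\mu'}(\varepsilon)\le C\delta$. If $\mu\le\bar\mu$, then by (A.2),

$$
G_{\lambda,\mu}(\varepsilon)\le\|e\|+\sum_{j\notin S}H_j^*(\hat r)\le C\delta.
$$

Suppose that $\mu>\bar\mu$. Finiteness of $H_j^*(\hat r)$ implies $\langle\hat r,Q\rangle\le\min(\lambda,\|\hat r\|)\|Q\|$ for every polynomial $Q$ of degree less than $m$. Approximating $g$ by its Taylor polynomial gives

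$$
\langle\hat r,g\rangle-\lambda\|g\|\le2\|\hat r\|P(g)\le6P(g).
$$

By Young's identity, $G_{\lambda,\bar\mu}(\varepsilon)\le\delta+Cp\bar\mu^{1-q}=\delta+C/n$. This proves the claim.

**Step 3: Conclusion.** Choose a power of two $\nu\in[\mu',2\mu']$. Monotonicity, scaling and (D.1) give

$$
G_{\lambda,\mu}(\phi/4)\le\tfrac12G_{\lambda,\nu}(\phi/2)\le C\delta.
$$

Put $F=\sum_{j\notin S}\hat f_j$ and $B=\max(1,\|F\|)$. Test $G_{\lambda,\mu}(\phi/4)$ with $g_j=\hat f_j/B$, noting that $H_j(\hat f_j/B)\le H_j(\hat f_j)/B$. By (A.2),

$$
\tfrac14\langle\phi,F\rangle\le\sum_{j\notin S}H_j(\hat f_j)+CB\delta\le CB\delta.
$$

Since $F=e^c-w$, the lemma follows. ∎

*Proof of Theorem 2(b).* Let $\mathcal P$ be the space of additive polynomials of degree less than $m$ in the covariates in $S$. Let $\Phi$ be an $L^2$-orthonormal basis of $\operatorname{span}(\mathcal P,f^0)$. Its empirical Gram matrix converges to the identity.

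Work on the events of Lemmas A.1, D.1 with $d=n$, and D.2. Suppose that some $\lambda,\mu$ give $\|e\|\le\delta$, where $\delta$ is a small constant. By (A.2), $\lambda\le C\delta$. Lemma D.1 and (A.2) then give

$$
c\,(p/n^{mq})\,\mu^{1-q}\le C\delta.
$$

For small $\delta$ this forces $\mu\ge1$. By (A.2) again, $P(\hat f_j)\le C\delta^{1/\tau}$ for every $j$. So $w$ is uniformly within $C\delta^{1/\tau}$ of $w_0=Q-f^0$ for some $Q\in\mathcal P$. Lemma D.2 now gives

$$
\|w_0\|_2\le C\max_{\phi\in\Phi}|\langle\phi,w_0\rangle|\le C\delta^{1/\tau}+C\delta(1+\|w_0\|_2).
$$

Thus $\|w_0\|_2\le C\delta^{1/\tau}$. This is impossible for small $\delta$, because $f^0$ is at positive $L^2$ distance from $\mathcal P$. ∎

*Proof of Theorem 3(b).* Use $\rho,\theta,D$ from (C.1). Put $K=\lceil\rho^{-1/m}\rceil$ and $\phi(x)=\sum_{k=0}^{K-1}\psi(Kx-k)$. Take $S=\{1\}$ and

$$
f^0(x)=a\{x_1^m+K^{-m}\phi(x_1)\},
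$$

where the constant $a>0$ is small enough that $\|f^0\|_\infty\le1$ and $P(f^0)\le1$. The function $\chi=(-1)^mK^{-2m}\phi^{(2m)}$ is uniformly bounded and has integral zero. Integration by parts gives

$$
\int g\chi=K^{-2m}\int g^{(m)}\phi^{(m)}\quad\text{for }g\in\mathcal F,\qquad\int f^0\chi=aK^{-m}\|\psi^{(m)}\|_2^2\ge c\rho. \tag{D.2}
$$

Put $\delta=b\rho$ for a small constant $b$, and suppose that some $\lambda,\mu$ give $\|e\|\le\delta$. All events below hold simultaneously for all $\lambda,\mu$, and their intersection has probability at least $1-\zeta$ for large $n$. Constants may depend on $\zeta$, but not on $b$. Since $\|(f^0)^c\|\ge c$ w.h.p., (A.2) gives $\lambda\le C\delta$.

**Step 1: Fitting the signal forces $\mu\le C\delta\rho$.** We may assume that $\mu>\delta^2$. Then (A.2) gives $P(w)\le C\delta^{-1/2}$ for $w=\hat f_1-(f^0)^c$.

Divide $[0,1]$ into $J=\lceil\delta^{-1/2}\rceil$ equal intervals. W.h.p. each has empirical mass between $1/(2J)$ and $2/J$. Apply Lemma D.2 to $\chi$ and the indicators of these intervals, and put $B=\|w\|+\|w\|_2$.

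The empirical mean of $w$ on each interval $T$ is at most $CJ\delta(1+B)$ in absolute value. On $T$, the function $w$ differs from this mean by at most $\{J^{-1}\int_T(w')^2\}^{1/2}$. By (E5),

$$
B\le CJ\delta(1+B)+CJ^{-1}\{B+P(w)\}\le C\delta^{1/2}(1+B)+C.
$$

Since $\delta\to0$, we obtain $B\le C$. Hence $|\langle\chi,w\rangle|\le C\delta$ and, by (E5), $\|w'\|_2\le C\delta^{-1/(2m)}$.

To pass to the integral, let $Z(t)=\langle\chi,1_{[0,t]}\rangle-\int_0^t\chi$. Then $\mathbb EZ(t)^2\le C/n$, and

$$
\Big|\langle\chi,w\rangle-\int\chi w\Big|=\Big|w(1)Z(1)-\int Zw'\Big|\le C\{|Z(1)|+\|Z\|_2\}\,\delta^{-1/(2m)}.
$$

The right side is $o_P(\delta)$, because $p\to\infty$ implies $\delta\,n^{m/(2m+1)}\to\infty$. For small $b$, (D.2) therefore gives $\int\hat f_1\chi\ge c\rho$.

By Lemma A.1, $\hat f_1$ maximizes $\langle\hat r,g\rangle-H_1(g)$. Perturbing it in the direction $-\phi$ and using (D.2), we find that w.h.p.

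$$
\mu K^{2m}\int\hat f_1\chi\le\langle\hat r,\phi\rangle+\lambda\le|\langle\varepsilon,\phi\rangle|+\delta+\lambda\le C\delta.
$$

As $K^{2m}\ge\rho^{-2}$, this proves $\mu\le C\delta\rho$.

**Step 2: Suppressing the noise forces $\mu\ge c\rho^3/\delta$.** Lemma D.1 applies with $d=D$ when $b$ is small. It shows that $\mu>0$ and

$$
\sum_{j\ge2}H_j^*(\hat r)\ge c_1\Lambda,\qquad\text{where }\ \Lambda=\frac{pD^{1-2m}}{n\mu}\ge\frac{c\rho^3\theta}\mu. \tag{D.3}
$$

For an upper bound, insert into (A.1) the inequalities

$$
\langle\hat r,f^0\rangle\le H_1^*(\hat r)+\lambda\|(f^0)^c\|+\mu/2,\qquad\sum_j\|\hat f_j\|\ge\|(f^0)^c\|-\delta,\qquad\langle\hat r,e\rangle\le\langle\varepsilon,e\rangle.
$$

This yields

$$
\sum_{j\ge2}H_j^*(\hat r)\le\langle\varepsilon,e\rangle+\lambda\delta+\frac\mu2-\frac\mu2\sum_jP(\hat f_j)^2. \tag{D.4}
$$

Let $L$ be a constant power of two, and let $\Pi$ project onto $\sum_jV_{j,LD}$. Its rank is at most $\min(n,2mpLD)$, so $\mathbb E\|\Pi\varepsilon\|^2\le CL\theta^2$. Put

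$$
W_j=\sup\{\langle\varepsilon-\Pi\varepsilon,g\rangle:\ g\text{ a function of covariate }j,\ P(g)\le1\}.
$$

Given the design, $\mathbb E\|\Pi_{j,d}(\varepsilon-\Pi\varepsilon)\|^2\le2md/n$ for every power of two $d$. Since $\varepsilon-\Pi\varepsilon$ is orthogonal to $V_{j,LD}$, (B.2) gives $\mathbb EW_j^2\le C(LD)^{1-2m}/n$. By Markov's and Young's inequalities, with the required probability,

$$
\begin{aligned}
\langle\varepsilon,e\rangle&\le\|\Pi\varepsilon\|\delta+W_1+\sum_jW_jP(\hat f_j)\\
&\le C\sqrt L\,\theta\delta+\frac\mu2+\frac\mu2\sum_jP(\hat f_j)^2+CL^{1-2m}\Lambda,
\end{aligned}
$$

where $C$ does not depend on $L$. Choose $L$ so that $CL^{1-2m}\le c_1/2$. Then (D.3), (D.4) and Step 1 give

$$
\Lambda\le C(\theta\delta+\lambda\delta+\mu)\le C\theta\delta.
$$

By (D.3), $\mu\ge c\rho^3/\delta$.

The two steps together give $\rho^2\le C\delta^2=Cb^2\rho^2$, which is false for small $b$. ∎

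## E Some Results from the Literature

**(E1) Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Let $(X_g)_{g\in T}$ have sub-Gaussian increments, $\|X_g-X_h\|_{\psi_2}\le Kd(g,h)$. With probability at least $1-2e^{-u^2}$,

$$
\sup_{g,h}|X_g-X_h|\le CK\Big\{\int_0^\infty\sqrt{\log N(\delta,T,d)}\,d\delta+u\operatorname{diam}T\Big\}.
$$

**(E2) Entropy** (Birman and Solomjak, 1967; Mammen and van de Geer, 1997). The class $\{g:\|g\|_\infty\le1,\ TV(g^{(m-1)})\le1\}$ has $\delta$-entropy at most $C_m\delta^{-1/m}$ in the empirical norm of any design in $[0,1]$.

**(E3) Random permutations** (Carlen, Lieb and Loss, 2006). For a uniform permutation $\pi$ and nonnegative functions $F_k$ on $\{1,\dots,n\}$,

$$
\mathbb E\prod_{k=1}^nF_k(\pi(k))\le\prod_{k=1}^n\Big\{n^{-1}\sum_{i=1}^nF_k(i)^2\Big\}^{1/2}.
$$

**(E4) Gaussian and Talagrand concentration** (see Boucheron, Lugosi and Massart, 2013). Let $v$ be standard Gaussian, or have independent entries in $[-1,1]$. If $G$ is convex and 1-Lipschitz for $\|\cdot\|_n$, then $\Pr\{|G(v)-\mathbb EG(v)|>t\}\le Ce^{-cnt^2}$.

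**(E5) Interpolation** (Nirenberg, 1959). For functions on $[0,1]$ with $g^{(m)}\in L^2$,

$$
\|g'\|_2\le C\big(\|g\|_2+\|g\|_2^{1-1/m}\|g^{(m)}\|_2^{1/m}\big)\le C'\big(\|g\|_2+\|g^{(m)}\|_2\big).
$$
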